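\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\RS}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\us}{u_{\rm sol}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Conditions for Almost Global Remote Synchronization of Identical Leaves in Kuramoto--Sakaguchi Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives conditions under which the $N$ identical leaves of a Kuramoto--Sakaguchi star synchronize through the hub from almost every initial state. No continuum limit or ansatz is used. Let the coupling be $1$, the phase shift $\alpha\in(0,\pi/2)$, and the detuning of the hub $u$. We prove that almost every solution synchronizes exponentially for every $u\ge0$ if and only if $1+N\cos2\alpha>0$. For larger phase shifts, any $u\ge N+(N+2)/\sin2\alpha$ restores almost global synchronization. If $N\ge3$, $\cos2\alpha<-N/(4N-4)$, and $N\sin2\alpha$ exceeds an absolute constant, then the least detuning above which it always holds is exactly $[(1+N\cos2\alpha)^2+(N-2)^2\sin^22\alpha]^{1/2}$. This value exceeds the local stability threshold and is set by stable states in which one leaf stays apart. For $u=\nu N$, with $\alpha$ and $\nu\ge0$ fixed and $N$ large, almost every solution synchronizes if $\nu>-\cos2\alpha$, and almost none does if $\nu<-\cos2\alpha$. The proofs rest on an almost-everywhere bound on the distance to synchrony for identical sinusoidally coupled oscillators.
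\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{emote} synchronization occurs when oscillators that share no link fall into step through a mediator, which need not follow their rhythm \cite{bergner}. Relaying of this kind has been proposed as a source of zero-lag synchrony between distant cortical areas \cite{vicente} and has been demonstrated with lasers \cite{fischer}. A parameter mismatch in the relay can improve it \cite{banerjee}. The basic model is a star of Kuramoto--Sakaguchi oscillators \cite{sakaguchi} whose hub is detuned from its leaves. To explain how synchrony emerges in this model, one has to follow solutions that start far from it.

Existing stability results are local. Qin, Kawano, Anderson and Cao \cite{source} developed averaging criteria for partial stability and applied them to a star with two leaves. They found that a large phase shift destabilizes remote synchronization, and that a sufficiently large detuning stabilizes it again. Local conditions for other stars appear in \cite{qin2018,bifone}. For $N$ leaves and no detuning, the local threshold on the phase shift is $\arctan\sqrt{(N+1)/(N-1)}$ \cite{mediators}. A second line of work \cite{vlasov,chen} derives phase diagrams, including the local threshold on the detuning, from a planar equation for the order parameter. That equation is exact for infinitely many leaves on the Ott--Antonsen manifold \cite{ott}, but it does not govern a finite star with general initial phases. The Watanabe--Strogatz reduction \cite{ws,mms} does apply to finite stars. It leaves a family of three-dimensional flows that depends on the initial state, and it does not decide their behavior.

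In this paper, we study the finite star on its whole state space. Our first result is that the local threshold of \cite{mediators} is also the almost global one. Below it, almost every solution synchronizes for every number of leaves and every nonnegative detuning, whether or not the hub locks to the leaves. Our second result concerns larger phase shifts, where detuning is needed. We give an explicit detuning that always suffices. Under two further conditions on the parameters, we find the exact critical detuning. It is set by \emph{solitary states}, in which all leaves but one agree, and which the order parameter equation does not represent. For large stars with nonnegative detuning proportional to $N$, these results give a zero--one law. To our knowledge, almost global synchronization has not been proved before for finite stars with phase shift and detuning.

Our approach follows Rantzer's idea of proving almost global convergence with an expanding density \cite{rantzer}, which was applied to Kuramoto oscillators in \cite{monzon}. The density we use and its transport identity are due to Taga and Nakao \cite{taga}, who derived constants of motion from them. The special role of states with one separate oscillator is known from the classification of attractors by Engelbrecht and Mirollo \cite{engelbrecht}; see also \cite{solitary}. We add three ingredients. The first is a volume estimate that turns the transport identity into a bound on the distance to synchrony. The second is a set of inequalities that fix the sign of the mean expansion rate in a star. The third is a global analysis of the motion of the last leaf.

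Section~\ref{sec:2} formulates the problem, and Section~\ref{sec:3} proves the general bound. The results on stars are stated and proved in Section~\ref{sec:4}. Section~\ref{sec:5} lists the cases that remain open. Technical steps are collected in the Appendix.

\textit{Notations}: $\RS^N$ is the $N$-torus, and ``almost every'' refers to Lebesgue measure. The vector of ones is $\one$. For $\psi\in\RS^N$ we write $s_j=\sin\psi_j$, $c_j=\cos\psi_j$, and $\langle f\rangle=\frac1N\sum_jf(\psi_j)$. The integral with respect to a probability measure is denoted by $\EE$. If the measure is invariant under a flow, then $\EE\dot f=0$ for every $f$ that is smooth near its support.

\section{Problem Formulation}\label{sec:2}

Consider a hub $0$ and $N\ge2$ identical leaves, with dynamics
\begin{subequations}\label{star}
\begin{align}
\dot\theta_j&=\omega+\sin(\theta_0-\theta_j-\alpha),\qquad j=1,\dots,N,\\
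\dot\theta_0&=\omega+u+B\sum_{j=1}^N\sin(\theta_j-\theta_0-\beta).
\end{align}
\end{subequations}
Here $u$ is the detuning, and time is scaled so that the hub acts on each leaf with strength $1$. Throughout, we assume that $B>0$ and $\gamma:=\alpha+\beta\in(0,\pi)$. We call the star \emph{uniform} if $B=1$ and $\beta=\alpha$. The model of \cite{source} is the uniform star with $N=2$. Define
\[
K=NB,\qquad a=K\cos\gamma,\qquad b=K\sin\gamma>0,\qquad m=\frac{N-2}{N}.
\]
In the variables $\psi_j=\theta_0-\theta_j-\alpha$, the system \eqref{star} becomes
\begin{equation}\label{red}
\dot\psi_j=w-s_j,\qquad w=u-aS-bC,\qquad S=\langle s\rangle,\quad C=\langle c\rangle .
\end{equation}
The change of variables $\theta\mapsto(\theta_0,\psi)$ preserves Lebesgue measure. We measure disagreement among the leaves by
\[
g_{jk}=\Big|\sin\frac{\psi_j-\psi_k}{2}\Big|,\qquad d=\max_{j,k}g_{jk}.
\]
Each $g_{jk}$ is half a chord length, so the triangle inequality holds. The \emph{remote synchronization manifold} is the circle $\M=\{\psi:d=0\}$.

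\begin{definition}
A solution \emph{synchronizes} if $d(t)\to0$. The star is \emph{almost globally synchronizing} (AGS) if there is $\lambda>0$ such that, for almost every initial state, $d(t)\le Me^{-\lambda t}$ for all $t\ge0$, where $M$ may depend on the initial state. The \emph{critical detuning} is
\[
u^*=\inf\{\bar u\ge0:\text{ the star is AGS for all }u>\bar u\}.
\]
\end{definition}

This is a partial stability property, since nothing is asked of the hub. The next example shows that local analysis cannot decide it.

\begin{example}\label{ex}
Take the uniform star with $N=3$ and $\alpha=\pi/3$. We will see that $\M$ is exponentially stable for all $u>1/2$. Nevertheless, for $5/\sqrt{28}<u<1$, an open set of solutions converges to a state in which two leaves agree and the third does not.\hfill$\triangle$
\end{example}

\section{Almost Global Convergence of Sinusoidally Coupled Oscillators}\label{sec:3}

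The system \eqref{red} belongs to the class
\begin{equation}\label{gen}
\dot\psi_j=f_0(\psi)+f_1(\psi)c_j+f_2(\psi)s_j,\qquad j=1,\dots,N,
\end{equation}
where $f_0,f_1,f_2$ are continuously differentiable on $\RS^N$. The part of the divergence that comes from the common inputs is
\[
X=\sum_{j=1}^N\Big(\frac{\partial f_0}{\partial\psi_j}+c_j\frac{\partial f_1}{\partial\psi_j}+s_j\frac{\partial f_2}{\partial\psi_j}\Big).
\]
This one function bounds the distance to synchrony along almost every solution.

\begin{theorem}\label{th:gen}
Let $N\ge2$. For almost every initial state of \eqref{gen}, there is $M<\infty$ such that
\begin{equation}\label{est}
d(t)\le M(1+t)^{N+1}\exp\Big(-\int_0^tX(\psi(t'))\,dt'\Big),\qquad\forall t\ge0 .
\end{equation}
\end{theorem}

For instance, the all-to-all system $\dot\psi_j=\frac1N\sum_k\sin(\psi_k-\psi_j-\alpha)$ has $X=\cos\alpha$, so \eqref{est} recovers its almost global synchronization for $\cos\alpha>0$ \cite{ws}. For the star,
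\begin{equation}\label{X}
X=bS-aC .
\end{equation}
This function changes sign, and Section~\ref{sec:4} is devoted to its time averages.

\begin{IEEEproof}[Proof of Theorem~\ref{th:gen}]
Put $e_j=-f_1s_j+f_2c_j$, and let $L$ bound all $|e_j|$. The sum-to-product formulas give
\begin{equation}\label{gap}
\dot g_{jk}=\tfrac12(e_j+e_k)g_{jk}.
\end{equation}
Let $\Pi=\prod_{j=1}^Ng_{j,j+1}\le1$, with indices modulo $N$. Then $\dot\Pi=\Pi\sum_je_j$, while the divergence of \eqref{gen} is $\sum_je_j+X$. By Liouville's formula, the flow $\Phi_t$ satisfies
\[
\det D\Phi_t(\psi)=\frac{\Pi(\Phi_t\psi)}{\Pi(\psi)}\exp\int_0^tX(\Phi_{t'}\psi)\,dt'
\]
wherever $\Pi>0$. This is the identity of \cite[Theorem 3]{taga} in integrated form.

Let $I_t(\psi)=d(\Phi_t\psi)\exp\int_0^tX(\Phi_{t'}\psi)\,dt'$. For $\eta>0$, let $\mathcal G_\eta$ be the set where all $g_{j,j+1}\ge\eta$. By \eqref{gap}, $\Phi_t$ maps $\mathcal G_\eta$ into $\mathcal G_{\eta(t)}$, where $\eta(t)=\eta e^{-Lt}$. Since $d\le\sum_kg_{k,k+1}$, a change of variables gives
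\[
\int_{\mathcal G_\eta}I_t\le\int_{\mathcal G_{\eta(t)}}\frac{d}{\Pi}\le\sum_{k=1}^N\int_{\mathcal G_{\eta(t)}}\prod_{j\ne k}\frac1{g_{j,j+1}} .
\]
In the $k$th integral, use $\psi_1$ and the differences $\psi_{j+1}-\psi_j$, $j\ne k$, as coordinates. They preserve volume. Each difference contributes at most the integral of $1/|\sin(\xi/2)|$ over $\{\xi\in\RS^1:|\sin(\xi/2)|\ge\eta(t)\}$, which is $O(1+t)$. Hence $\int_{\mathcal G_\eta}I_t=O((1+t)^{N-1})$.

It follows that $\sum_{n\ge0}(1+n)^{-N-1}I_n$ is integrable on $\mathcal G_\eta$, and so is finite almost everywhere there. This proves \eqref{est} at integer times. It extends to all times because $X$ and the $e_j$ are bounded. Finally, the sets $\mathcal G_{1/n}$ cover $\RS^N$ up to a null set.
\end{IEEEproof}

\section{Remote Synchronization in Star Networks}\label{sec:4}

\subsection{Main Results}

The behavior of the star depends on the sign of $1+a$. We begin with the case in which no detuning is needed.

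\begin{theorem}\label{th:small}
The following statements hold for every $N\ge2$.
\begin{enumerate}
\item If $1+a>0$, the star is AGS for every $u\ge0$.
\item If $u<-(1+a)$, almost no solution synchronizes. If $u=-(1+a)$, the star is not AGS.
\end{enumerate}
In particular, the star is AGS for every $u\ge0$ if and only if $1+a>0$.
\end{theorem}

For the uniform star, $1+a>0$ means $\alpha<\arctan\sqrt{(N+1)/(N-1)}$, which is the local condition of \cite{mediators}. Statement 2) allows negative $u$. It shows that a sufficiently slow hub fails to synchronize its leaves, in agreement with the local analysis of \cite{vlasov}. Thus the two signs of $u$ do not behave alike, contrary to a passing remark in \cite{source}.

When $1+a\le0$, we write
\[
\ell=-(1+a),\qquad \us=\sqrt{\ell^2+m^2b^2}.
\]
The number $\ell$ is the threshold for local stability of $\M$.

\begin{theorem}\label{th:large}
For each $\varepsilon>0$ there is a number $b_0(\varepsilon)$, depending on nothing else, such that the following statements hold whenever $N\ge2$ and $1+a\le0$.
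\begin{enumerate}
\item The star is AGS for every $u\ge K+(K+2)/\sin\gamma$.
\item If $N=2$ or $b\ge b_0(1/3)$, the star is AGS for every $u>\us$.
\item If $N\ge3$ and $a<-N^2/(4N-4)$, the interval
\begin{equation}\label{window}
\frac{m(K^2+a)}{\sqrt{b^2+a^2m^2}}<u<\us
\end{equation}
is nonempty. For $u$ in it, \eqref{red} has an exponentially stable equilibrium at which exactly $N-1$ leaves agree. Hence $u^*=\us$ if also $b\ge b_0(1/3)$.
\item Suppose that
\begin{equation}\label{margin}
b\ge b_0(\varepsilon),\qquad u\ge\sqrt{\ell^2+\varepsilon^2b^2}.
\end{equation}
Then at least $N-1$ leaves synchronize along almost every solution. If also $2B<u\le K-4B-1$, the star is AGS.
\end{enumerate}
\end{theorem}

For the two-leaf model of \cite{source} with $u\ge0$, these theorems give a complete answer: it is AGS if and only if $u>-(1+2\cos2\alpha)$. For large stars they give the following.

\begin{corollary}\label{cor}
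Fix $\alpha\in(0,\pi/2)$ and $\nu\ge0$, and consider the uniform star with $u=\nu N$. For all sufficiently large $N$, it is AGS if $\nu>-\cos2\alpha$, and almost no solution synchronizes if $\nu<-\cos2\alpha$.
\end{corollary}

\begin{IEEEproof}
Here $a=N\cos2\alpha$ and $b=N\sin2\alpha$. Theorem~\ref{th:small} covers the cases $\nu<-\cos2\alpha$ and $\cos2\alpha\ge0$. Let $\nu>-\cos2\alpha>0$, and let $N$ be large. If $\nu\ge1$, then $u\ge N>\us$, and statement 2) of Theorem~\ref{th:large} applies. If $\nu<1$, then $2<u\le N-5$, and statement 4) applies with $\varepsilon^2=\nu^2-\cos^22\alpha$.
\end{IEEEproof}

\textit{Continuation of Example~\ref{ex}}: Here $a=-3/2$, $b^2=27/4$ and $m=1/3$. Thus $\ell=1/2$, and \eqref{window} reads $5/\sqrt{28}<u<1$.\hfill$\triangle$

The next three subsections prepare the proofs. We first show that a typical solution that fails to synchronize has a nonpositive average of $X$. We then deduce that at most one leaf stays apart, and finally rule out that leaf.

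\subsection{Exceptional Solutions}

For the star, \eqref{gap} integrates to
\begin{equation}\label{rho}
g_{jk}(t)=g_{jk}(0)\rho_j(t)\rho_k(t),\qquad\rho_j(t)=\exp\Big(-\frac12\int_0^tc_j\Big).
\end{equation}
With $U=u-(1+a)S$, $v=\langle s^2\rangle-S^2$ and $\chi=\langle sc\rangle-SC$, we also have
\begin{equation}\label{mom}
\dot C=-wS+\langle s^2\rangle=-(U-bC)S+v,\qquad \dot S=(U-bC)C-\chi .
\end{equation}
The local picture is essentially known \cite{vlasov,bifone,chen}. The form we need is proved in Appendix~A.

\begin{proposition}\label{pr:loc}
If $u>|1+a|$, then $\M$ is exponentially stable. If $|u|\le|1+a|$, then $\M$ contains exactly two equilibria $\phi_+\one$ and $\phi_-\one$, and every synchronizing solution converges to one of them. Their eigenvalues along $\M$ are negative and positive, respectively. Their other eigenvalues equal $-\cos\phi_\pm$, and $\cos\phi_\pm$ has the sign of $u\pm(1+a)$, zero included.
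\end{proposition}

Until the end of Section~\ref{sec:last}, assume that
\begin{equation}\label{H}
u\ge0,\qquad u>-(1+a).
\end{equation}
Let $\mathcal A=\M$ if $u>|1+a|$, and $\mathcal A=\{\phi_+\one\}$ otherwise. In both cases $\mathcal A$ is exponentially stable. Call a solution \emph{exceptional} if
\begin{itemize}
\item[(i)] its initial phases are pairwise distinct and it satisfies \eqref{est};
\item[(ii)] it does not converge to an equilibrium that has an eigenvalue with positive real part;
\item[(iii)] it does not converge to $\mathcal A$.
\end{itemize}
Almost every solution satisfies (i), by Theorem~\ref{th:gen}. The same is true of (ii), for any parameters. Indeed, by the center-stable manifold theorem \cite[Theorem III.7]{shub}, each such equilibrium has a neighborhood in which the points whose forward orbits never leave form a null set, and countably many of these neighborhoods cover all such equilibria. Therefore, \emph{the star is AGS if it has no exceptional solution.}

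Let $\Omega$ be the $\omega$-limit set of an exceptional solution. It avoids the basin of $\mathcal A$. If $u<1+a$, it also avoids the source $\phi_-\one$. If $u=1+a$, then $\phi_-=\pi/2$. Hence
\begin{equation}\label{avoid}
\Omega\cap\M=\emptyset\ \text{ if }u\ne1+a,\qquad\Omega\cap\M\subset\{\tfrac\pi2\one\}\ \text{ if }u=1+a.
\end{equation}
In either case, given $\eta>0$, all $|c_j(t)|\le\eta$ whenever $t$ is large enough and $d(t)$ is small enough. By \eqref{rho}, $d(t)$ is then bounded below by a positive multiple of $e^{-\eta t}$. Together with \eqref{est}, this gives
\begin{equation}\label{neg}
\lim_{t\to\infty}\frac{\log d(t)}t=0,\qquad\limsup_{t\to\infty}\frac1t\int_0^tX\le0 .
\end{equation}
A \emph{limit measure} is a weak limit of the normalized occupation measures of the solution on intervals $[0,t_n]$ with $t_n\to\infty$. Every limit measure is invariant, is supported in $\Omega$, and satisfies $\EE X\le0$.

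\subsection{At Most One Leaf Stays Apart}

\begin{proposition}\label{pr:one}
Let $N\ge3$ and assume \eqref{H}. Suppose that $1+a>0$, or that $1+a\le0$ and \eqref{margin} holds with $b_0$ from Proposition~\ref{pr:mom} in Appendix~B. Then some $N-1$ leaves synchronize along each exceptional solution.
\end{proposition}

\begin{IEEEproof}
We first show that
\begin{equation}\label{ratio}
\min_{j\ne k}g_{jk}(t)/d(t)\to0 .
\end{equation}
Otherwise, by \eqref{neg}, there are $t_n\to\infty$ with $\log g_{jk}(t_n)=o(t_n)$ for all $j\ne k$. Take a limit measure $\mu$ along a subsequence. By \eqref{rho}, the derivative of $\sum_{j<k}\log g_{jk}$ is $-\binom N2C$. With \eqref{X} and $\EE X\le0$, we obtain
\begin{equation}\label{bad}
\EE C=0,\qquad\EE S\le0 .
\end{equation}
If $1+a\le0$, this contradicts Proposition~\ref{pr:mom}.

Let $1+a>0$. Put $W=u-bC$ and $V=\langle s^2\rangle+aS^2$, so that $V\ge\min(1,1+a)\langle s^2\rangle$. From \eqref{mom},
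\begin{equation}\label{W}
\dot W=bSW-bV .
\end{equation}
Thus $W\exp(-b\int_0^tS)$ is nonincreasing, and $W$ does not take both signs on $\Omega$. Since $\EE W=u\ge0$, we have $W\ge0$ on the support of $\mu$. The support is invariant, so at its points with $W=0$ we have $\dot W=0$, and hence $V=S=0$. For $\eta>0$, averaging the derivative of $\log(W+\eta)$ gives
\[
\EE\frac{SW}{W+\eta}=\EE\frac{V}{W+\eta}\ge\frac{\EE V}{u+b+\eta}.
\]
Letting $\eta\to0$ yields $\EE S\ge\EE V/(u+b)$. By \eqref{bad}, all $s_j$ vanish on the support. The support is therefore finite, so it consists of equilibria, at which $bC=u$. Since $\EE C=0$, we have $C=0$ there. Thus $\Omega$ contains a point with half of the phases at $0$ and half at $\pi$. As $N\ge3$, we may label the leaves so that $\psi_1=\psi_2=0$ and $\psi_3=\psi_4=\pi$ at this point. But $g_{12}g_{34}/(g_{13}g_{24})$ is a positive constant by \eqref{rho}. This contradiction proves \eqref{ratio}.

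Let $g_0=\min_{j\ne k}g_{jk}(0)$. At a given time, choose distinct indices $i,j,k$ such that $\rho_i$ is the largest of $\rho_1,\dots,\rho_N$, $\rho_j$ is the second largest, and $\rho_k$ is the smallest. Then
\[
g_0\rho_i\rho_j\le g_{ij}\le g_{ik}+g_{jk}\le2\rho_i\rho_k,
\]
so $\rho_k\ge g_0\rho_j/2$. Every gap is therefore at least $g_0^3\rho_j^2/4$, while $d\le\rho_i\rho_j$. By \eqref{ratio}, $\rho_j/\rho_i\to0$. By continuity, the index $i$ is eventually constant. The gaps that do not involve $i$ are at most $\rho_j^2\le g_0^{-1}\rho_j/\rho_i$, and so tend to zero.
\end{IEEEproof}

\subsection{Dynamics of the Last Leaf}\label{sec:last}

Consider the invariant set on which $\psi_1=\dots=\psi_{N-1}=\zeta+\delta$ and $\psi_N=\zeta-\delta$, with $(\delta,\zeta)$ in the annulus $[0,\pi]\times\RS^1$. Write $x=\cos\zeta$ and $y=\sin\zeta$. Then
\begin{equation}\label{SC}
S=y\cos\delta+mx\sin\delta,\qquad C=x\cos\delta-my\sin\delta,
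\end{equation}
and \eqref{red} becomes
\begin{equation}\label{plane}
\dot\delta=-x\sin\delta,\qquad\dot\zeta=u-Py-Qx,
\end{equation}
where
\[
P=(1+a)\cos\delta-bm\sin\delta,\qquad Q=b\cos\delta+am\sin\delta .
\]
In the open annulus we use the coordinate $\tau=\log\cot(\delta/2)$, which decreases with $\delta$. It satisfies $\dot\tau=x$, $\cos\delta=\tanh\tau$ and $\sin\delta=\sech\tau$. With a prime denoting $d/d\tau$,
\begin{equation}\label{PQ}
Q=(b\sinh\tau+am)\sech\tau,\qquad P'=(1+a+bm\sinh\tau)\sech^2\tau .
\end{equation}
Thus $P'$ can change sign only from negative to positive, and $Q$ has the sign of $\tau-\tau_0$, where $\sinh\tau_0=-am/b$. Moreover,
\begin{equation}\label{P0}
P(\tau_0)=-\frac{m(K^2+a)}{\sqrt{b^2+a^2m^2}},\qquad P'(\tau_0)=\big(1+a(1-m^2)\big)\sech^2\tau_0 .
\end{equation}
The interior equilibria are the points with $y=\pm1$ and $P=uy$. Under \eqref{H} they are finite in number. At such a point, the Jacobian has
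\begin{equation}\label{jac}
\text{trace }Qy,\qquad\text{determinant }-P' .
\end{equation}
From \eqref{X} and \eqref{SC},
\begin{equation}\label{XQ}
X=Qy+(bm\sin\delta-a\cos\delta)\dot\tau,
\end{equation}
and the last term is the time derivative of a function of $\tau$. Finally, as for a Li\'enard equation, there is an energy function. Put
\[
E(\tau)=\exp\int_{\tau_0}^\tau P,\qquad F(\tau)=u\int_{\tau_0}^\tau E,\qquad H=Ey-F .
\]
Then
\begin{equation}\label{energy}
\dot H=-EQx^2 .
\end{equation}
By analyticity, the zeros of $\dot H$ along a nonconstant orbit are isolated.

\begin{proposition}\label{pr:last}
Assume \eqref{H} and one of the following:
\begin{itemize}
\item[(a)] $1+a>0$;
\item[(b)] $1+a\le0$ and $u>\us$;
\item[(c)] $1+a\le0$ and $2B<u\le K-4B-1$.
\end{itemize}
Then there is no exceptional solution along which $N-1$ leaves synchronize. For $N=2$, there is no exceptional solution at all.
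\end{proposition}

\begin{IEEEproof}
Suppose that leaves $1,\dots,N-1$ synchronize along an exceptional solution. Define $(\delta,\zeta)$ from $\psi_1$ and $\psi_N$ as above. This curve satisfies \eqref{plane} up to an error that tends to zero. Its limit set $\Lambda$ is therefore compact, connected, invariant and internally chain transitive for \eqref{plane} \cite[Theorem 5.7]{benaim}. We use two standard facts.

(F1) If a continuous function on $\Lambda$ is strictly decreasing along all nonconstant orbits, and $\Lambda$ contains finitely many equilibria, then $\Lambda$ is a single equilibrium \cite[Proposition 6.4]{benaim}.

(F2) Let $e\in\Lambda$ be an equilibrium, and let $\mathcal U$ be a compact neighborhood of $e$ that does not contain $\Lambda$. Then $\Lambda\cap\mathcal U$ contains a forward half-orbit and a backward half-orbit, each starting on the boundary of $\mathcal U$ relative to the annulus. Indeed, the passages of the curve through $\mathcal U$ that come closer and closer to $e$ last longer and longer, and one takes limits of their entry and exit points. In particular, $e$ is not a source.

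\emph{Step 1: $\Lambda$ is not a single equilibrium.} By (ii) and \eqref{avoid}, it suffices to show that every interior equilibrium has an eigenvalue with positive real part. If $P'>0$, this follows from \eqref{jac}.

In case (a), suppose that $P'\le0$ at an equilibrium. Then $\tau<0$ by \eqref{PQ}, so $P<0$ and $y=-1$. Since $P'(\tau_0)>0$ by \eqref{P0}, we have $\tau<\tau_0$. Hence the trace $Qy$ is positive.

In case (b), $|P|\le\us<u$, so there is no interior equilibrium.

In case (c), $P\le\ell<u$, so all equilibria have $y=-1$ and $P=-u$. From \eqref{P0}, $P(\tau_0)\le-m(K-1)$. Since $mK=K-2B$ and $m<1$,
\begin{equation}\label{cbar}
u+P(\tau_0)<-2B .
\end{equation}
An equilibrium with $\tau<\tau_0$ has positive trace. Any other equilibrium has $\tau>\tau_0$ and $P(\tau)>P(\tau_0)$, and hence $P'(\tau)>0$.

\emph{Step 2: the extreme points of $\Lambda$.} The set $\Lambda$ lies in the open annulus. For $u\ne1+a$ this is \eqref{avoid}, and the value $u=1+a$ is treated in Appendix~D. Let $[\tau_-,\tau_+]$ be the range of $\tau$ on $\Lambda$. By Step 1 and (F1), applied to $H$ or $-H$,
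\[
\tau_-<\tau_0<\tau_+ .
\]
At a point of $\Lambda$ with $\tau=\tau_\pm$, we have $x=0$ and $\ddot\tau=P-uy$. Hence
\begin{equation}\label{turn}
P\ge uy\ \text{ at points of $\Lambda$ with }\tau=\tau_-,\qquad P\le uy\ \text{ at points of $\Lambda$ with }\tau=\tau_+ .
\end{equation}

\emph{Step 3: case (c) is impossible.} Let $\delta_0$ correspond to $\tau_0$, and let $J$ be the arc $(\delta_0-\pi/2,\pi/2)$. A point of $\Lambda$ with $\tau=\tau_-$ has $y=-1$, because $P<u$. There $\psi_1=\zeta+\delta\in J$. A point with $\tau=\tau_+$ has $\zeta=\pm\pi/2$ and $\delta<\delta_0$, so $\psi_1$ lies outside the closure of $J$. Thus $\psi_1(t)$ enters $J$ at arbitrarily late times.

On the other hand, in \eqref{plane}, moving $\psi_N$ alone changes $\dot\psi_1$ by at most $2B$. At $\psi_1=\psi_N=\pi/2$, we have $\dot\psi_1=u+\ell>2B$. At $(\delta,\zeta)=(\delta_0,-\pi/2)$, we have $\dot\psi_1=u+P(\tau_0)<-2B$. So $\dot\psi_1$ points strictly out of $J$ at both ends, uniformly in $\psi_N$. The same holds for our solution at late times, which is a contradiction.

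\emph{Step 4: in cases (a) and (b), $|P|\le u$ on $[\tau_-,\tau_+]$.} Only case (a) needs proof. There $P'>0$ wherever $P\ge0$. Since $P(\tau_+)\le u$, we get $P\le u$ on the whole interval.

Suppose that $P<-u$ somewhere on the interval. Since $P(\tau_-)\ge-u$, there is $\tau_1\ge\tau_-$ with $P(\tau_1)=-u$ and $P'(\tau_1)<0$. Then $m>0$, the corresponding angle $\delta_1$ exceeds $\pi/2$, and $-u<P<0$ for $\tau<\tau_1$. By \eqref{jac} and Step 1, the point $e=(\delta_1,-\pi/2)$ is a source. By \eqref{turn}, a point of $\Lambda$ with $\tau=\tau_-$ has $y=-1$, and so lies in the triangle
\[
\mathcal T=\{\delta_1\le\delta<\pi,\ -\pi/2-m(\delta-\delta_1)\le\zeta\le-\pi/2\}.
\]
In $\mathcal T$ we have $x\le0$ and $y<0$. On its upper edge, away from $e$, $\dot\zeta=u+P>0$. On its lower edge, $\zeta+m\delta$ is constant, and
\[
\dot\zeta+m\dot\delta=u-(1+a)S-bC .
\]
The right-hand side vanishes at $e$. By \eqref{SC}, its derivative with respect to $\delta$ along this edge is
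\[
(1-m^2)\big((1+a)y+bx\big)\sin\delta<0 .
\]
So the flow crosses both edges outward. Also $\dot\delta\ge0$ in $\mathcal T$. Backward orbits therefore stay in $\mathcal T$, with $\delta$ monotone, and converge to its only equilibrium $e$. Hence $e\in\Lambda$, which contradicts (F2).

\emph{Step 5: cases (a) and (b) are impossible.} We have $u>0$. This is clear in case (b), and in case (a) it follows from Step 4 because $P$ is analytic and nonconstant.

We claim that $X=Qy>0$ at each equilibrium in $\Lambda$. If $P'\le0$, this was shown in Step 1. If $P'>0$, then $P=uy$ and Step 4 force $\tau=\tau_+$ when $y=1$, and $\tau=\tau_-$ when $y=-1$. Again $Qy>0$.

By Step 4, \eqref{XQ} and Proposition~\ref{pr:per} in Appendix~C, $X$ also has positive mean on each periodic orbit in $\Lambda$. By the Poincar\'e recurrence and Poincar\'e--Bendixson theorems, every ergodic measure on $\Lambda$ is carried by an equilibrium or a periodic orbit. Hence $\EE X>0$ for every invariant probability measure on $\Lambda$. But $\Lambda$ is $\Omega$ written in the coordinates $(\delta,\zeta)$, and limit measures satisfy $\EE X\le0$.
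\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{th:small} and \ref{th:large}}

\begin{IEEEproof}[Proof of Theorem~\ref{th:small}]
If $1+a>0$ and $u\ge0$, then \eqref{H} holds. By Proposition~\ref{pr:one} and case (a) of Proposition~\ref{pr:last}, there is no exceptional solution. This proves 1).

For 2), first let $u<-|1+a|$. The substitution $(\psi,t,u)\mapsto(\psi+\pi\one,-t,-u)$ preserves \eqref{red}. By Proposition~\ref{pr:loc}, $\M$ is stable in backward time, so no solution outside $\M$ synchronizes.

In the remaining cases $|u|\le|1+a|$, and a synchronizing solution converges to $\phi_\pm\one$. If $u<-(1+a)$, both points have a positive eigenvalue, and so attract only a null set. If $u=-(1+a)$, then $\phi_-\one$ still attracts only a null set, and $\cos\phi_+=0$. By \eqref{rho}, a solution outside $\M$ that converges to $\phi_+\one$ has $\log d(t)=o(t)$. So the star is not AGS.
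\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:large}]
1) We have $w=u-K\langle\sin(\psi+\gamma)\rangle\ge(K+2)/\sin\gamma>K$ and $|\dot w|\le K(w+1)$. Let $G=\langle\cos(2\psi+\gamma)\rangle$. Differentiation gives
\begin{align*}
\dot w&=Xw+\tfrac K2\big(\langle\sin(2\psi+\gamma)\rangle-\sin\gamma\big),\\
\dot G&=-2w\langle\sin(2\psi+\gamma)\rangle+2\langle\sin(2\psi+\gamma)\sin\psi\rangle .
\end{align*}
Therefore
\begin{align*}
X-\frac{d}{dt}\Big(\log w+\frac{KG}{4w^2}\Big)
&=\frac K{2w}\Big(\sin\gamma-\frac{\langle\sin(2\psi+\gamma)\sin\psi\rangle}{w}+\frac{G\dot w}{w^2}\Big)\\
&\ge\frac K{2w}\Big(\sin\gamma-\frac{1+K+K/w}{w}\Big)>0 .
\end{align*}
By compactness, there is $\lambda>0$ such that $\int_0^tX\ge2\lambda t-O(1)$ along all solutions. Theorem~\ref{th:gen} shows that the star is AGS.

2) Condition \eqref{H} holds. For $N=2$, apply case (b) of Proposition~\ref{pr:last}. For $N\ge3$ we have $m\ge1/3$, so \eqref{margin} holds with $\varepsilon=1/3$. Apply Proposition~\ref{pr:one} and then the same case.

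3) Since $1-m^2=(4N-4)/N^2$, \eqref{P0} gives $P'(\tau_0)<0$. Thus $P$ decreases from $P(\tau_0)$ to its minimum $-\us$, which it attains at some $\tau_2>\tau_0$. So the interval \eqref{window} is nonempty. For $u$ in it, there is $\tau\in(\tau_0,\tau_2)$ with $P(\tau)=-u$. By \eqref{jac}, the equilibrium with this $\tau$ and $y=-1$ has negative trace and positive determinant. The other $N-2$ eigenvalues of \eqref{red} belong to the perturbations of $\psi_1,\dots,\psi_{N-1}$ with zero sum. They equal $-c_1=-\sin\delta<0$. The equilibrium is thus exponentially stable and lies outside $\M$. Hence $u^*\ge\us$, and 2) gives the reverse inequality when $b\ge b_0(1/3)$.

4) Condition \eqref{margin} implies \eqref{H}. Almost every solution either converges to $\mathcal A$ or is exceptional. The first claim is trivial for $N=2$ and follows from Proposition~\ref{pr:one} for $N\ge3$. The second then follows from case (c) of Proposition~\ref{pr:last}.
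\end{IEEEproof}

\section{Concluding Remarks}\label{sec:5}

We have given conditions under which remote synchronization emerges from almost every initial state of a finite star with identical leaves. For nonnegative detuning, the question of whether the star is AGS is settled when $1+a>0$ or $N=2$. It is also settled for large uniform stars with $u=\nu N$ and $\nu\ne-\cos2\alpha$.

When $1+a\le0$ and $N\ge3$, we have not classified every parameter value. The critical detuning is found exactly only if $a<-N^2/(4N-4)$ and $b\ge b_0(1/3)$, and we have not computed this constant. Otherwise we have the bounds $\ell\le u^*\le K+(K+2)/\sin\gamma$, and $u^*\le\us$ when $b\ge b_0(1/3)$. Negative detunings above $-(1+a)$, nonidentical leaves, and networks with several hubs are not covered.

\section{Appendix}

\subsection{Proof of Proposition~\ref{pr:loc}}

\begin{IEEEproof}
On $\M$ we have $\psi=\phi\one$ and $\dot\phi=h(\phi):=u-(1+a)\sin\phi-b\cos\phi$.

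Let $u>|1+a|$, so that $U>0$. By \eqref{mom}, the bounded function $\Gamma=\int_0^Sd\xi/(u-(1+a)\xi)$ satisfies
\begin{equation}\label{Gam}
\dot\Gamma=C-\frac{bC^2+\chi}{U}
\end{equation}
on $\RS^N$. On $\M$ we have $\chi=0$. Since $h(\pm\pi/2)>0$, the function $C=\cos\phi$ cannot vanish on a time interval. By compactness, $\int_0^1bC^2/U\,dt$ has a positive lower bound over all solutions in $\M$. Hence there is $T$ such that $\int_0^TC\ge2$ for all of them. By continuity, $\int_0^Tc_j\ge1$ for every $j$ whenever $d(0)$ is small enough. Then $d(T)\le e^{-1}d(0)$ by \eqref{rho}, and iteration gives exponential stability.

Let $|u|\le|1+a|$, and put $R^2=(1+a)^2+b^2>u^2$. Then $h$ has exactly two zeros $\phi_\pm$, and
\[
h'(\phi_\pm)=\mp\sqrt{R^2-u^2},\qquad R^2\cos\phi_\pm=bu\pm(1+a)\sqrt{R^2-u^2}.
\]
The square root equals $b$ if $|u|=|1+a|$ and exceeds $b$ otherwise. This gives the sign of $\cos\phi_\pm$. Perturbations with zero sum leave $w$ unchanged to first order, so they have the eigenvalue $-\cos\phi_\pm$. Finally, a synchronizing solution satisfies $\dot\psi_1=h(\psi_1)+o(1)$. If $\psi_1$ does not tend to $\phi_-$, it eventually enters, and then stays in, any given small arc around $\phi_+$.
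\end{IEEEproof}

\subsection{Proposition~\ref{pr:mom}}

\begin{proposition}\label{pr:mom}
For each $\varepsilon>0$ there is $b_0(\varepsilon)$ with the following property. If $1+a\le0$ and \eqref{margin} holds, then every invariant probability measure of \eqref{red} with $\EE C=0$ has $\EE S>0$.
\end{proposition}

\begin{IEEEproof}
The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\varepsilon$. Take $b_0\ge\max(1,1/\varepsilon)$. Then $u\ge\varepsilon b\ge1$, $\ell<u$, and $K\le1+\ell+b\lesssim u$. The function $U=u+\ell S$ satisfies
\[
\tfrac u2(1-S^2)\le U\le2u,\qquad uU\ge u(u-\ell)\ge\tfrac12\varepsilon^2b^2,\qquad U\ge\varepsilon b|C|.
\]
The last bound follows from $\ell|S|+\varepsilon b|C|\le\sqrt{\ell^2+\varepsilon^2b^2}\le u$. The variances of $s$ and $c$ add up to $1-S^2-C^2$, so $v$ and $|\chi|$ are at most $1-S^2\le2U/u$. Define
\[
\sigma^2=\EE S^2,\qquad\kappa^2=\EE\frac{uC^2}U,\qquad r^2=\EE(S^2+C^2).
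\]
The bounds on $U$ give $\EE C^2\le2\kappa^2$ and $\EE(bC/U)^2\lesssim\kappa^2$.

First, we bound $\sigma$. Averaging the derivative of $CS/U$ and using \eqref{mom}, we get
\[
\sigma^2=\EE\Big[\frac{bCS^2}{U}+\frac{Sv}{U}+\frac{uC^2}{U}\Big(1-\frac{bC}U\Big)-\frac{uC\chi}{U^2}\Big].
\]
The first three terms contribute $O(\kappa\sigma)$, $O(\sigma/u)$ and $O(\kappa^2)$. Since $1/U\le1/u+|S|/U$, the fourth is bounded by $2|C|/u+2|SC|/U$, and contributes $O(\kappa/u+\kappa\sigma)$. Hence $\sigma\lesssim\kappa+1/u$, and
\begin{equation}\label{m1}
r^2\lesssim\kappa^2+u^{-2}.
\end{equation}

Second, we bound the second harmonic. Let $Z_n=\langle e^{{\rm i}n\psi}\rangle$ for $n=1,2$. Then $\dot Z_n={\rm i}nwZ_n+O(1)$, and $|u-w|\le K|Z_1|$. The products $Y=Z_1Z_2$ and $Y=\bar Z_1Z_2$ satisfy $\dot Y={\rm i}kwY+O(1)$, with $k=3$ and $k=1$ respectively. Hence
\[
u\,\EE Y=\EE[(u-w)Y]+O(1)=O(ur^2+1).
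\]
The functions $SZ_2$ and $CZ_2$ are linear combinations of these two products. Also $u\,\EE Z_2=\EE[(aS+bC)Z_2]+O(1)$. Therefore
\begin{equation}\label{m2}
|\EE[SZ_2]|+|\EE[CZ_2]|+|\EE Z_2|\lesssim r^2+1/u .
\end{equation}

Third, we use $\EE C=0$. Averaging \eqref{Gam} gives $b\kappa^2=-\EE[u\chi/U]$. Substitute
\[
\frac uU=1-\frac{\ell S}u+\frac{\ell^2S^2}{uU},
\]
and use $\chi=\frac12{\rm Im}\,Z_2-SC$ together with \eqref{m2}. This yields
\[
b\kappa^2\le|\EE\chi|+|\EE[S\chi]|+2\sigma^2\lesssim r^2+1/u .
\]
By \eqref{m1}, $r^2\lesssim(r^2+1/u)/b+u^{-2}$. If $b_0$ is large enough, the term $r^2/b$ can be absorbed. Since $u\ge\varepsilon b$, we obtain $ur^2\lesssim1/b$.

Finally, averaging the equation for $\dot C$ in \eqref{mom} gives
\[
u\,\EE S=\tfrac12-\tfrac12{\rm Re}\,\EE Z_2+\EE[(u-w)S]=\tfrac12+O(ur^2+1/u)=\tfrac12+O(1/b).
\]
This is positive if $b_0$ is large enough.
\end{IEEEproof}

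\subsection{Proposition~\ref{pr:per}}

\begin{proposition}\label{pr:per}
Let $u>0$. If $|P|\le u$ along a nonconstant periodic orbit of \eqref{plane} in the open annulus, then $\oint Qy\,dt>0$.
\end{proposition}

\begin{IEEEproof}
At a maximum or minimum of $H$ along the orbit, $\dot H$ changes sign. By \eqref{energy}, $\tau$ crosses $\tau_0$ at that time. Moreover, $x\ne0$ there, since otherwise $\ddot\tau\ne0$ and $\tau$ would turn back. So the extreme values of $H$ are values of $y$ in $(-1,1)$. Hence $|H|<1$ on the orbit, and $\tau_0$ lies in its range of $\tau$.

Using $Ey=H+F$ and $x^2=1-y^2$, we compute
\begin{equation}\label{dulac}
Qy-\frac12\frac d{dt}\log(1-H^2)=\frac{QD}{E(1-H^2)},\qquad D=F(1+H^2)+H(1+F^2-E^2).
\end{equation}
On the range of $\tau$ we have $|E'|=|P|E\le uE=F'$. Since $E(\tau_0)=1$ and $F(\tau_0)=0$, it follows that $|E-1|\le|F|$. On the orbit, we also have $E\ge|H+F|\ge|F|-1$. Thus
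\[
\big|1-|F|\big|\le E\le1+|F|,\qquad\text{that is,}\qquad|1+F^2-E^2|\le2|F| .
\]
Therefore $FD\ge F^2(1-|H|)^2$. Both $F$ and $Q$ have the sign of $\tau-\tau_0$, so $QD>0$ whenever $\tau\ne\tau_0$. Integrating \eqref{dulac} over a period completes the proof.
\end{IEEEproof}

\subsection{The Value $u=1+a$ in Step 2 of Proposition~\ref{pr:last}}

\begin{IEEEproof}
Here $u=1+a>0$. By \eqref{avoid}, the only boundary points that $\Lambda$ can contain are $(\delta,\zeta)=(0,\pi/2)$ and $(\pi,-\pi/2)$. Suppose that it contains one of them. Let $\mathcal U$ be a small rectangular neighborhood of that point which contains no other equilibrium. By Step 1 and (F2), $\mathcal U$ contains a forward and a backward half-orbit that lie in the open annulus.

On the segment $x=0$ of $\mathcal U$ in the open annulus, $\dot x=P-uy$ has a fixed nonzero sign. So $x$ changes sign at most once along either half-orbit, and $\tau$ is eventually monotone. A finite limit of $\tau$ would give an interior equilibrium in $\mathcal U$. Hence $|\tau|\to\infty$. Along the tail of either half-orbit, $\zeta$ is then a bounded function of $\tau$ on a half-line, and
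\[
\frac{d\zeta}{d\tau}=\frac{u-Py}{x}-Q .
\]

Near $(0,\pi/2)$, use the backward half-orbit. Its tail has $x<0$. Since $u-Py>0$ and $Q$ is close to $b$, we get $d\zeta/d\tau\le-b/2$. This contradicts the boundedness of $\zeta$.

If $m=0$, exchanging the two leaves turns $(\pi,-\pi/2)$ into the point just treated. If $m>0$, use the forward half-orbit near $(\pi,-\pi/2)$. Its tail also has $x<0$. By \eqref{PQ}, $P<-u$ in this neighborhood, so
\[
u-Py=(u+P)-P(1+y)\le|P|(1+y)\le|P|x^2 .
\]
Since $Q$ is close to $-b$, we get $d\zeta/d\tau\ge-|Px|-Q\ge b/2$ when $\mathcal U$ is small. This is again a contradiction.
\end{IEEEproof}

\end{document}
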